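# A short convergence proof for D-gap descent on equilibrium problems with a compact feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bigi and Passacantando proposed a descent method for equilibrium problems that works with a sequence of D-gap functions. They proved that it either stops at a solution or generates a bounded sequence whose cluster points are solutions. Their theorem concerns a compact convex feasible set and a continuously differentiable bifunction $f$, convex in its second variable, with uniquely solvable regularized subproblems and monotone mappings $\nabla_x f(x,\cdot)$. We give a short, self-contained proof of the full theorem. It rests on two elementary inequalities and a compactness argument. It does not use the differentiability of the gap functions, a theorem on their sublevel sets, or an asymptotic analysis of the subproblems for large parameters.

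**Keywords:** Equilibrium problem, D-gap function, null step, global convergence.

## 1 Introduction

Given a nonempty compact convex set $C\subset\mathbb{R}^n$ and a bifunction $f:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}$, the *equilibrium problem* is to

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for every } y\in C. \tag{EP}$$

We take $f$ to be continuously differentiable, with $f(x,x)=0$ and $f(x,\cdot)$ convex whenever $x\in C$.

A D-gap function is a difference of two regularized gap functions, and its unconstrained global minimizers are the solutions of (EP). The construction is due to Peng [7] and to Yamashita, Taji and Fukushima [10] for variational inequalities. It was carried over to (EP) in [5, 11]. Descent on a single D-gap function may stall at a stationary point that is not a solution. For monotone variational inequalities, Solodov and Tseng [9] avoided this by changing the regularization parameters during the run.

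Bigi and Passacantando [3] developed this approach for (EP) under the condition

$$\langle\nabla_x f(x,y)-\nabla_x f(x,z),\,y-z\rangle\ge 0\qquad\forall\,x\in\mathbb{R}^n,\ \forall\,y,z\in C. \tag{1}$$

Their main result, [3, Theorem 3.2], is the global convergence of the resulting algorithm. We know of no proof other than the original one. The recent analysis of gap descent in [1], for example, treats a different method under strong monotonicity.

The original proof draws on two lemmas, a preliminary descent theorem, and quoted results on smoothness and sublevel sets. Three observations remove most of this preparation. First, the standard lower bound for the D-gap function already keeps every iterate near $C$. Second, a strict Armijo inequality persists in a neighbourhood, so a single one-sided estimate gives both the termination of the line search and convergence for fixed parameters. Third, null steps need no estimate of a gap function: it is enough to pass to the limit in the two subproblems.

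Section 2 introduces the gap functions and proves every property of them that we need. Section 3 recalls the algorithm, proves the theorem, and compares the argument with that of [3].

## 2 Gap and D-gap functions

Let $h:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable and satisfy, for some $\tau>0$ and all $x,y\in\mathbb{R}^n$,

$$h(x,x)=0,\qquad h(x,y)\ge\tau\|y-x\|^2,\qquad \nabla_x h(x,y)=-\nabla_y h(x,y). \tag{2}$$

Since $x$ minimizes $h(x,\cdot)$, we also have $\nabla_y h(x,x)=0$. Every auxiliary bifunction admitted in [3] satisfies (2). The two identities are assumed there, and the inequality is the assumed strong convexity of $h(x,\cdot)$, applied at its minimizer $x$.

For $\sigma\ge0$ put $F_\sigma=f+\sigma h$. As in [3], we work throughout in the setting where, for all $\sigma>0$ and $x\in\mathbb{R}^n$, the function $F_\sigma(x,\cdot)$ has a unique minimizer $y_\sigma(x)$ over $C$. The algorithm is defined in terms of these minimizers. In [3] their uniqueness is derived from the strong convexity of $h(x,\cdot)$ and the convexity of $f(x,\cdot)$, which is used there also at points $x\notin C$. At such points we need only the uniqueness.

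The first-order necessary condition at $y_\sigma(x)$ is

$$\langle\nabla_y f(x,y_\sigma(x))+\sigma\nabla_y h(x,y_\sigma(x)),\,y-y_\sigma(x)\rangle\ge0\qquad\forall\,y\in C. \tag{3}$$

The convexity of $f$ in its second variable will enter only through

$$f(x,y)\ge\langle\nabla_y f(x,x),\,y-x\rangle\qquad\forall\,x,y\in C. \tag{4}$$

The first lemma is standard. Part (a) is an instance of Berge's maximum theorem [2], and part (b) is the usual fixed point reformulation of (EP) (see [6]).

**Lemma 2.1.**

(a) If $x^i\to x$, $0<\sigma_i\to\sigma\ge0$ and $y_{\sigma_i}(x^i)\to u$, then $u$ minimizes $F_\sigma(x,\cdot)$ over $C$. In particular, $y_\sigma$ is continuous for every $\sigma>0$.

(b) For $\sigma>0$, a point $x\in\mathbb{R}^n$ solves (EP) if and only if $y_\sigma(x)=x$.

**Proof.** (a) For each $y\in C$, pass to the limit in $F_{\sigma_i}(x^i,y_{\sigma_i}(x^i))\le F_{\sigma_i}(x^i,y)$. This proves the first claim. If $\sigma>0$ and $x^i\to x$, it follows that $y_\sigma(x)$ is the only cluster point of $\{y_\sigma(x^i)\}$. Since $C$ is compact, it is the limit.

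(b) If $x$ solves (EP), then $F_\sigma(x,y)\ge0=F_\sigma(x,x)$ for all $y\in C$, so $y_\sigma(x)=x$. Conversely, if $y_\sigma(x)=x$, then $x\in C$, and (3) says that the right-hand side of (4) is non-negative. $\square$

The *gap function* with parameter $\sigma>0$ is $\varphi_\sigma(x)=-F_\sigma(x,y_\sigma(x))$. To a pair $0<\alpha<\beta$ we associate the *D-gap function* and its normalization,

$$\Phi(x)=\varphi_\alpha(x)-\varphi_\beta(x)=\min_{y\in C}F_\beta(x,y)-\min_{y\in C}F_\alpha(x,y),\qquad \psi(x)=\frac{\Phi(x)}{\beta-\alpha},$$

together with a search direction and a test quantity,

$$d(x)=y_\alpha(x)-y_\beta(x),\qquad T(x)=\langle\beta\nabla_y h(x,y_\beta(x))-\alpha\nabla_y h(x,y_\alpha(x)),\,d(x)\rangle .$$

All four maps are continuous by Lemma 2.1(a).

The next lemma contains the two inequalities on which the proof rests. The first is the classical lower bound for D-gap functions [10, 11]. The second combines one half of Danskin's comparison argument [4] with the use of (1) made in [3, Theorem 3.1(a)].

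**Lemma 2.2.** Let $0<\alpha<\beta$ and $x\in\mathbb{R}^n$.

(a) We have $\psi(x)\ge\tau\|x-y_\beta(x)\|^2$. In particular, $\psi(x)>0$ if $x$ does not solve (EP).

(b) If (1) holds, then

$$\limsup_{t\downarrow0}\frac{\Phi(x+t\,d(x))-\Phi(x)}{t}\le-T(x).$$

**Proof.** Write $u=y_\alpha(x)$, $v=y_\beta(x)$ and $d=u-v$.

(a) Since $v\in C$,

$$\Phi(x)\ge F_\beta(x,v)-F_\alpha(x,v)=(\beta-\alpha)\,h(x,v).$$

Now apply (2) and Lemma 2.1(b).

(b) Put $u_t=y_\alpha(x+td)$ and $G_t(z)=F_\beta(z,v)-F_\alpha(z,u_t)$. The expression of $\Phi$ as a difference of two minima gives

$$\Phi(x+td)\le G_t(x+td),\qquad \Phi(x)\ge G_t(x).$$

By the mean value theorem for $G_t$, some point $\xi_t$ between $x$ and $x+td$ satisfies

$$\frac{\Phi(x+td)-\Phi(x)}{t}\le\langle\nabla_xF_\beta(\xi_t,v)-\nabla_xF_\alpha(\xi_t,u_t),\,d\rangle .$$

As $t\downarrow0$, we have $\xi_t\to x$ and $u_t\to u$. Since $\nabla_xh=-\nabla_yh$, the right-hand side tends to

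$$\langle\nabla_xf(x,v)-\nabla_xf(x,u),\,u-v\rangle-T(x),$$

which is at most $-T(x)$ by (1). $\square$

## 3 The solution method and its convergence

We recall the algorithm of [3], writing $\Phi_k,\psi_k,d_k,T_k$ for the maps associated with the pair $(\alpha_k,\beta_k)$. Conditions (5) and (6) below are conditions (21) and (22) of [3], the latter rewritten using $\nabla_xh=-\nabla_yh$.

**Algorithm** (Bigi and Passacantando)

**Step 0.** The data are $\gamma\in(0,1)$, $0<\delta<\eta<1$, positive sequences $\alpha_k\downarrow0$ and $\varepsilon_k\downarrow0$, a number $\beta_0>\alpha_0$ and a point $x^0\in C$. Start with $k=1$.

**Step 1.** Let $z^0$ be $x^{k-1}$ if this point lies in $C$, and an arbitrary point of $C$ otherwise. Put $j=0$ and select any $\beta_k\ge\beta_0$ for which

$$\psi_k(z^0)\le\varepsilon_k. \tag{5}$$

**Step 2.** Stop if $y_{\alpha_k}(z^j)=z^j$.

**Step 3.** Test at $z=z^j$ whether

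$$T_k(z)\ge\eta\,\psi_k(z). \tag{6}$$

- *Descent step.* If (6) holds, let $t_j$ be the largest $t\in\{\gamma^s:s\in\mathbb{N}\}$ such that
$$\Phi_k(z+t\,d_k(z))-\Phi_k(z)\le-\delta\,t\,\psi_k(z). \tag{7}$$
Put $z^{j+1}=z^j+t_j\,d_k(z^j)$, increase $j$ by one and return to Step 2.
- *Null step.* If (6) fails, put $x^k=z^j$, increase $k$ by one and return to Step 1.

**Theorem 3.1** ([3, Theorem 3.2]). In the setting of Sections 1 and 2, where $C$ is compact, suppose that $f$ satisfies (1). Then the algorithm is well defined, and one of the following occurs:

(i) it stops after finitely many iterations at a solution of (EP);

(ii) for some fixed $k$ it generates an infinite bounded sequence $\{z^j\}$, all of whose cluster points solve (EP);

(iii) it generates an infinite bounded sequence $\{x^k\}$, all of whose cluster points solve (EP).

**Proof.** *Choice of $\beta_k$ and boundedness.* Since $z^0\in C$, we have $\varphi_\beta(z^0)\ge-F_\beta(z^0,z^0)=0$ for every $\beta>0$. Hence

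$$\psi_k(z^0)\le\frac{\varphi_{\alpha_k}(z^0)}{\beta_k-\alpha_k}, \tag{8}$$

and (5) holds for all large $\beta_k$. Descent steps do not increase $\psi_k$. By Lemma 2.2(a), every iterate $z^j$ generated with index $k$ therefore satisfies

$$\tau\|z^j-y_{\beta_k}(z^j)\|^2\le\psi_k(z^j)\le\varepsilon_k. \tag{9}$$

Thus all iterates lie within distance $\sqrt{\varepsilon_1/\tau}$ of the bounded set $C$.

*Descent steps.* Fix $k$, and let $\bar z$ be any point that satisfies (6) and does not solve (EP). Then $\psi_k(\bar z)>0$, so $T_k(\bar z)>\delta\,\psi_k(\bar z)$. By Lemma 2.2(b), inequality (7) holds strictly at $\bar z$ for some $t=\gamma^s$. By continuity,

$$\text{(7) holds with this same } t=\gamma^s \text{ for all } z \text{ near } \bar z. \tag{10}$$

By Lemma 2.1(b), Step 2 stops exactly when $z^j$ solves (EP), which gives (i). It also follows that (10) applies at every point where a line search begins, so every line search terminates. A run that does not stop therefore makes either infinitely many descent steps with one value of $k$, or infinitely many null steps.

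In the first case, let $\bar z$ be a cluster point of $\{z^j\}$. It satisfies (6) by continuity. Also $\psi_k(z^j)\ge\psi_k(\bar z)$ for all $j$, because $\{\psi_k(z^j)\}$ is non-increasing. If $\bar z$ did not solve (EP), then (10) would give $t_j\ge\gamma^s$ for infinitely many $j$. Each of these steps would lower $\Phi_k$ by at least $\delta\gamma^s\psi_k(\bar z)>0$, contradicting $\Phi_k\ge0$. This gives (ii).

*Null steps.* In the second case, put $u^k=y_{\alpha_k}(x^k)$ and $v^k=y_{\beta_k}(x^k)$. Apply (3) with $x=x^k$, $\sigma=\beta_k$ and $y=u^k$, and subtract $T_k(x^k)$ from both sides. This cancels the term containing $\beta_k$ on the left. Since (6) fails at $x^k$, and (9) holds there, we obtain

$$\langle\nabla_yf(x^k,v^k)+\alpha_k\nabla_yh(x^k,u^k),\,u^k-v^k\rangle\ge-T_k(x^k)>-\eta\,\varepsilon_k. \tag{11}$$

Let $x^*$ be a cluster point of $\{x^k\}$. Choose a subsequence along which $x^k\to x^*$ and $u^k\to u^*\in C$. By (9), $v^k\to x^*$ along this subsequence, so $x^*\in C$. Since $\alpha_k\to0$, Lemma 2.1(a) shows that $u^*$ minimizes $f(x^*,\cdot)$ over $C$. Hence, for every $y\in C$,

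$$f(x^*,y)\ \ge\ f(x^*,u^*)\ \ge\ \langle\nabla_yf(x^*,x^*),\,u^*-x^*\rangle\ \ge\ 0,$$

where the second inequality is (4) and the third is the limit of (11). Thus $x^*$ solves (EP), which gives (iii). $\square$

Inequality (8) also shows that Step 1 needs no search, since

$$\beta_k=\max\{\beta_0,\ \alpha_k+\varphi_{\alpha_k}(z^0)/\varepsilon_k\}$$

always satisfies (5).

### 3.1 Comparison with the original proof

The division into three cases comes from the statement and is shared with [3]. The idea of testing the optimality condition for $y_\beta$ at the point $y_\alpha$ also appears there, in inequality (15). Proving convergence through a decrease that is uniform near each non-solution, as in (10), is the classical technique of Polak [8]. The savings over [3] are the following.

1. **Choice of $\beta_k$.** The original argument uses [3, Lemma 2.2]. That lemma introduces a generalized projection onto $C$, proves that $y_\beta(x)$ converges to it as $\beta\to\infty$, and computes the limit of $\psi(x)$. Here the inequality $\varphi_\beta\ge0$ on $C$ is enough.

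2. **Boundedness.** The original argument quotes a theorem on sublevel sets from [11] for $\{z^j\}$, and uses the refined lower bound of [3, Lemma 2.1] for $\{x^k\}$. Here both sequences are covered by (9), which comes from the one-line Lemma 2.2(a).

3. **Descent steps.** The original argument quotes the continuous differentiability of the gap functions. It then runs two separate arguments by contradiction, the second involving rejected step sizes and limits of gradients. Here both are replaced by (10), which needs only continuity and a one-sided estimate at one point.

4. **Null steps.** The original argument proves that $T\ge0$ and derives an upper estimate for $\varphi_\alpha$ through [3, (14)–(16)]. Neither is needed here. Inequality (11) is a rearranged optimality condition, and convexity is applied once, at the limit point.
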